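# A Dichotomy for Uprooted Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which signed topologies of an uprooted binary pairwise model allow efficient MAP inference. Let $D_k$ be the $k\times k$ grid with a root joined to its second row, and let $\pm D_k$ have an attractive and a repulsive copy of each edge. Consider any class of uprooted topologies that is closed under signed minors. If the class omits some $\pm D_k$, then MAP inference takes time polynomial in the model size and the largest weight. Otherwise it is strongly NP-hard. This one criterion covers balanced and almost balanced models, planar and bounded-genus models, and all signed topologies on which the triplet relaxation is tight. It also shows that, for the complexity of Max-Cut, forbidding a graph as an odd minor helps exactly when forbidding it as an ordinary minor does.

## 1. Introduction

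Markov random fields describe a joint distribution through local interactions. Finding a most likely configuration (MAP inference) is NP-hard in general, so it is important to know which structures make it easy. For binary pairwise models there are two classical sources of tractability. One is *topology*, such as bounded treewidth, or planarity in the absence of singleton potentials. The other is the pattern of *signs*: a balanced model is solved by a minimum cut, whatever its graph.

Weller (2016a) argued that both should be read from the *uprooted* model $M^+$, in which singleton potentials become edges to an added root. Every rerooting has the same $M^+$, and conditions on $M^+$ enlarged several known tractable classes. We ask how far this can go: which signed graphs $M^+$ allow efficient MAP inference by any method?

We answer this for all classes closed under signed minors. Three points stand out.

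- There is only one obstacle. A grid with mixed signs is easy if its singleton potentials lie on the first row, since then $M^+$ is planar. It becomes NP-hard if they lie on the second row. Every hard class contains these models.
- Without this obstacle, clamping boundedly many variables turns each highly connected part of a model into one of three kinds. These are solved by minimum cuts, by shortest paths with dynamic programming, and by Pfaffians.
- The three methods never have to be combined within one part. If frustration is spread widely over a part, then that part must be topologically simple.

**Contributions.** We state the dichotomy in §2, prove hardness in §3 and give the algorithm in §4. Consequences for rerooting, Max-Cut and arbitrary singleton potentials are in §5. The structure theorem behind the algorithm is proved in the Appendix.

**Related Work.** On the topological side, Max-Cut is tractable for planar graphs (Hadlock, 1975), for $K_5$-minor-free graphs (Barahona, 1983), and for bounded genus with small integer weights (Galluccio et al., 2001; Tesler, 2000). It is hard for planar graphs with one added vertex (Barahona, 1982). Kamiński (2012) treated excluded minors with a single crossing and left the remaining case of a dichotomy open; see also Likhosherstov et al. (2019).

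On the side of signs, the triplet relaxation is tight for all weights exactly when $M^+$ has no odd-$K_5$ minor (Guenin, 2001; Weller, 2016b). Independent set is tractable for bounded odd cycle packing number (Fiorini et al., 2025) and for tree decompositions into such graphs (Choi et al., 2025). Fiorini et al. (2026) study embedded graphs with few odd faces, and conjecture that excluding any planar odd minor suffices.

The closest dichotomy that we know is for counting perfect matchings in unsigned minor-closed classes (Curticapean and Xia, 2022; Thilikos and Wiederrecht, 2024). From the latter we take the strategy of removing a vortex that has few crosses. We confine the neighbours of apex vertices as Dvořák and Thomas (2014) do. The use of dual walks with prescribed homology in §4.2 develops ideas of Conforti et al. (2020) and Fiorini et al. (2025).

## 2. Preliminaries

A model has a graph $G=(V,E)$, possibly with parallel edges, and spins $x\in\{\pm1\}^V$. Each edge $e=uv$ has an integer weight $J_e\ge0$ and a sign $s_e$, which is $+1$ (attractive) or $-1$ (repulsive). MAP inference minimizes the energy
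$$\mathcal E(x)=\sum_e J_e\,|y_e(x)|+\sum_v h_vx_v,\qquad y_e(x)=\tfrac12(x_u-s_ex_v).$$
Uprooting adds a root with spin $+1$. It replaces $h_vx_v$ by an edge to the root, of weight $2|h_v|$ and sign $-\operatorname{sign}h_v$. This changes the energy by a constant. The resulting model $M^+$ has no singleton terms and is invariant under flipping all spins.

### 2.1. Balance and Signed Minors

A cycle is *frustrated* if its signs multiply to $-1$. A signed graph with no such cycle is *balanced*. *Switching* a vertex reverses the signs of its edges. A *signed minor* is obtained by deleting, switching and contracting attractive edges, with loops discarded. *Odd minors* of ordinary graphs are the case in which all edges are repulsive.

For a simple graph $H$, let $\pm H$ have two copies of each edge, one of each sign. Every signing of a minor of $H$ is a signed minor of $\pm H$.

### 2.2. The Dichotomy

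Let $D_k$ be the $k\times k$ grid together with a vertex adjacent to the whole of its second row.

**Theorem 1.** *Let $\mathcal C$ be a class of signed graphs closed under signed minors. Consider MAP inference for models with integer weights whose uprooted graph lies in $\mathcal C$.*

1. *If $\pm D_k\notin\mathcal C$ for some $k$, it is solvable in time polynomial in the model size and the largest weight.*
2. *Otherwise it is strongly NP-hard.*

We shall find $\pm D_k$ in two ways.

**Lemma 2.** *Let $P$ be a grid with $k+1$ rows. Add to $\pm P$ internally disjoint paths of any signs between top-row vertices, in either pattern below. The result has a $\pm D_k$ minor.*

*(a) There are $3k$ columns. In each consecutive triple, the first vertex is joined to the third, and the second is joined to a common new vertex.*

*(b) There are $8k$ columns. In each consecutive quadruple, the first vertex is joined to the third, and the second to the fourth.*

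*Proof.* (a) Contract the added paths. The middle vertices form the root, and the outer vertices of each triple form a first-row vertex. Contract each triple in every lower row.

(b) Run two strands along rows 1 and 2. At each quadruple, the upper strand jumps from position 1 to 3 and descends. The lower strand ascends at position 2 and jumps to 4. Both are adjacent to row 3 in every block of eight columns. Contract one strand to the root. Contract the other strand, and each lower row, block by block. ∎

**Notation.** Genus means Euler genus, and $N(Y)$ is the set of neighbours of $Y$ outside $Y$. *Bounded* means bounded in terms of $k$.

## 3. Hard Models

We prove Theorem 1(2) by reduction from Max-Cut on a graph $F$ with vertices $1,\dots,m$. For $a,b\in\{0,1\}^m$, put
$$Q(a,b)=m^2\sum_i\mathbb 1[a_i\ne b_i]-\sum_{ij\in F,\ i<j}\mathbb 1[a_i\ne b_j]=\sum_{i,j}q_{ij}a_ib_j+\text{linear terms}.$$
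Then $-\min Q$ is the size of a maximum cut. We send the bits $a_i$ horizontally and the bits $b_j$ vertically through a planar model. The signals pass through each other because they are carried at different amplitudes of an integer height function.

### 3.1. Heights

Let $n=2m$. Take the grid of points $(r,t)$ with rows $0\le r\le2mn$ and columns $0\le t\le n$. Direct its edges towards increasing coordinates, and write $\nabla g(e)$ for the increment of $g$ along $e$. Define
$$u_i(r,t)=(-1)^r\max\{0,\ n-t-|r-(2i-1)n|\},\qquad v_j(r,t)=\mathbb 1[t=2j-1],$$
$$g^{ab}=2\sum_ia_iu_i+\sum_jb_jv_j.$$

**Lemma 3.** *There are convex functions $\chi_e:\mathbb Z\to\mathbb Z$, with polynomially bounded coefficients, such that the following holds for all $a,b$. Among integer functions $g$ that agree with $g^{ab}$ on row 0 and column 0, the sum $\sum_e\chi_e(\nabla g(e))$ is minimized by $g^{ab}$. The minimum is $4\sum q_{ij}a_ib_j$ plus a linear function of $(a,b)$.*

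*Proof.* Consider a vertical edge outside column 0 on which $u_i$ is not constant. Start in column 0, run along the odd row of this edge, cross the edge, and return to column 0 along its even row. The function $u_i$ strictly increases at every step. Let the flow $f_i$ be twice the sum of all these paths. Then $f_i(e)$ is zero or has the sign of $\nabla u_i(e)$, and
$$\sum_ef_i(e)\nabla g(e)=0\quad\text{whenever $g$ vanishes on column 0.}\tag{1}$$

For each edge $e$, at most one $i$ has $\delta=\nabla u_i(e)\neq0$. Put $\sigma=\operatorname{sign}\delta$ and $f=f_i(e)$, taking $\delta=\sigma=f=0$ if there is no such $i$. Set $\phi_e=0$ within column 0, and otherwise
$$\phi_e(\xi)=\begin{cases}|\xi|+2\max\{0,\sigma\xi-2|\delta|\}&e\text{ vertical},\\ |f|\max\{0,\sigma\xi-1\}&e\text{ horizontal}.\end{cases}$$
On a vertical edge, $\nabla g^{ab}=2a_i\delta$, and the subgradients of $\phi_e$ there fill $a_if+[-1,1]$. On a horizontal edge, $\nabla g^{ab}=2a_i\sigma+\eta$, where $\eta=\sum_jb_j\nabla v_j(e)\in\{0,\pm1\}$. There $a_if$ is a subgradient, and $\phi_e$ has value $a_i(|f|+f\eta)$.

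Write $\Phi(g)=\sum_e\phi_e(\nabla g(e))$. Summing the subgradient inequalities and using (1) gives
$$\Phi(g)-\Phi(g^{ab})\ \ge\sum_{e\text{ vertical}}|\nabla(g-g^{ab})(e)|.$$
Since row 0 is fixed, this is at least 1 unless $g=g^{ab}$. Also $\Phi(g^{ab})$ is linear in $a$, because the terms $f\eta$ cancel by (1).

In row $(2i-1)n$, the two edges at column $2j-1$ have increments $\xi=-2a_i\pm b_j$. Thus $\xi^2=4a_i+b_j\mp4a_ib_j$. Put the cost $\psi_e(\xi)=|q_{ij}|\xi^2$ on the edge that gives the sign of $q_{ij}$, and put $\psi_e=0$ elsewhere. Finally let $\chi_e=\Lambda\phi_e+\psi_e$, where $\Lambda$ exceeds the total $\psi$-cost of every $g^{ab}$. ∎

### 3.2. From Heights to Spins

All increments of $g^{ab}$ lie in $[-T,T]$, where $T=4n$. Add $T(r+t)$ to the heights, so that increments lie in $[0,L]$ with $L=2T$. Divide each square into $L\times L$ fine squares. In each fine square, with corners $p_{00},p_{10},p_{01},p_{11}$, add a centre $o$ and arcs $p_{00}o$, $p_{10}o$, $p_{01}o$, $op_{11}$. Every triangle now has arcs of the form $pq,qw,pw$.

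Place a spin at each vertex, and let $d_e=1$ if the ends of $e$ differ and $d_e=0$ otherwise. Charge each triangle a large multiple of
$$d_{pq}+d_{qw}-d_{pw}\in\{0,2\}.$$
These penalties all vanish exactly when $d=\nabla H$ for an integer function $H$.

Charge the $l$-th fine edge along a coarse edge $e$ the amount $\chi_e(l-T)-\chi_e(l-1-T)$ if its ends differ. By convexity, a total increment $\xi+T$ costs at least $\chi_e(\xi)-\chi_e(-T)$. Equality holds when the unit increments come first.

Equality can hold on all coarse edges at once. In a coarse square with corner heights $H_{00},H_{10},H_{01},H_{11}$, set
$$H(\alpha,\beta)=\min\{H_{00}+\alpha+\beta,\ H_{10}+\beta,\ H_{01}+\alpha,\ H_{11}\},\qquad0\le\alpha,\beta\le L.$$
At each centre set $H(o)=\min\{H(p_{00})+1,H(p_{11})\}$. All arcs then have increment 0 or 1, so the spins $(-1)^H$ pay no penalty.

Add a root with spin $+1$ and a *control* variable for each bit $a_i,b_j$. In the configuration built from $g^{ab}$, each spin on the left or top side depends on at most one bit. Tie it to that control, or to the root, by a heavy edge of the appropriate sign. Supply the linear terms by edges from the controls to the root.

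By Lemma 3, the least energy without penalties or broken ties, given controls $(a,b)$, is $4Q(a,b)$ plus a constant. Polynomial weights suffice to enforce the penalties and ties.

The graph has the following form. A plane graph has a sequence of vertices along its outer face. The root is adjacent to some of them, and each control has its neighbours in its own interval of the sequence. An edge from a control to the root can be routed through a new vertex of that interval. Any such graph is a minor of some $D_K$: draw the plane graph in rows $2,\dots,K$ with the sequence in row 2, and contract intervals of row 1 to the controls. This proves Theorem 1(2). ∎

## 4. Tractable Models

### 4.1. Three Kinds of Part

The *message* of a vertex set $Y$ is the least energy of the edges meeting $Y$, as a function of the spins on $N(Y)$. Given a set $W$ of clamped vertices, call a set *heavy* if it contains more than two thirds of $W$, and *light* otherwise. Messages respect the clamping.

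A *surface model* has a signed graph drawn in a surface so that every face is a disc bounded by a cycle. Singleton potentials are arbitrary. One or more vertex-disjoint faces are *holes*, and all other faces are balanced. A hole with vertices $v_1,\dots,v_n$ may have private extra variables, and carries a path decomposition with bags $Y_j\ni v_j$. Each bag has an arbitrary potential. The genus, the number of holes and the bag sizes are bounded.

**Theorem 4.** *For every $k$ there is $c$ with the following property. Let an uprooted model have no $\pm D_k$ minor, and let a set $W$ of $3c+1$ vertices be clamped. Suppose we know the message of every light connected set with at most $c$ neighbours. Then minimizing the energy reduces, in polynomial time, to boundedly many instances of one of these kinds:*

- *(A) a balanced model with singleton potentials;*
- *(B) a surface model;*
- *(C) a model without singleton potentials on a graph of bounded genus, with integer weights polynomial in the original size and weights.*

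The proof is in the Appendix.

*Proof of Theorem 1(1).* Kind (A) is a minimum cut problem, and kind (B) is solved by Lemma 5 below. Kind (C) is solved by Pfaffians in time polynomial in the size and weights (Galluccio et al., 2001; Tesler, 2000, for nonorientable surfaces).

There are polynomially many connected sets $C$ with $|N(C)|\le3c+1$. We compute their messages in order of increasing $|C|$. If $|N(C)|\le3c$, clamp one vertex of $C$ and add the messages of the remaining components.

Otherwise clamp $W=N(C)$, and give weight zero to all edges not meeting $C$. Let $Y$ be light with $|N(Y)|\le c$. Each component of $Y\cap C$ has its neighbours in $N(Y)\cup(Y\cap W)$, so it has at most $3c$ of them. It is therefore a proper subset of $C$, and its message is known. Hence the message of $Y$ is known, and Theorem 4 applies.

The components of the graph are among the sets $C$. Backtracking recovers a minimizer. ∎

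### 4.2. Solving Surface Models

**Lemma 5.** *Surface models can be minimized in polynomial time, even with weights in binary.*

*Proof.* Triangulate each face other than a hole, using a new vertex and edges of weight zero, signed so that all triangles are balanced. Let $S$ be the set of vertices on holes.

*Step 1: remove singleton potentials outside $S$.* This is a form of roof duality (Hammer et al., 1984). Minimize
$$\tilde{\mathcal E}(z)=\sum_eJ_e|y_e(z)|+\sum_{v\notin S}h_vz_v\quad\text{over }z\in[-1,1]^V,\ z_S=0.$$
Suppose a minimizer $z$ has negative value. Given spins $x$, let $x'$ equal $\operatorname{sign}z$ on the support of $z$, and equal $x$ elsewhere. For small $\varepsilon>0$, the point $z'=z+\varepsilon(x-x')$ is feasible, and
$$|y_e(z')|-|y_e(z)|\le\varepsilon\big(|y_e(x)|-|y_e(x')|\big).$$
Indeed, if $y_e(z)\ne0$ then $y_e(x')$ is zero or has the same sign. If $y_e(z)=0$, then either $y_e(x')=0$ or neither end has changed. Summing gives $\mathcal E(x')\le\mathcal E(x)$.

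So we may fix the spins on the support. We move their edge terms into the singleton potentials of their neighbours, and keep these vertices and edges with weight zero. Each round fixes a new vertex, so eventually $z=0$ is optimal.

Optimality of 0 gives numbers $t_e\in[-J_e,J_e]$ with $\sum_{v\notin S}h_vz_v=\sum_et_ey_e(z)$ whenever $z_S=0$. The energy is therefore a sum of hole potentials and $\operatorname{cost}(y(x))$, where
$$\operatorname{cost}(y)=\sum_e\big(J_e|y_e|+t_ey_e\big).$$
This cost is nonnegative and subadditive. Moreover, for any vector $z$ of odd integers,
$$\operatorname{cost}(y(\operatorname{sign}z))\le\operatorname{cost}(y(z)).\tag{2}$$

*Step 2: describe the vectors $y(z)$.* Choose an *anchor* vertex on each hole and guess its spin. Let $x^0$ be any spin vector with these values.

Each balanced triangle imposes a linear relation on its three values $y_e(z)$, with coefficients $\pm1$. Let $\mathcal L$ be the solution space. The relations are independent, since a dependency must vanish on triangles next to a hole, and hence on all triangles. With $\nu$ holes and genus $g$, Euler's formula shows that
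$$\mathcal L_0=\{y(z):z=0\text{ on the anchors}\}$$
has codimension $2\nu+g-2$ in $\mathcal L$.

Take a spanning forest rooted at the anchors. For any $y$, there is a unique $z$ that vanishes on the anchors and has $y(z)=y$ on the forest. It is an even vector if $y$ is integral. The discrepancies $y_e-y_e(z)$ are linear forms in $y$ with integer coefficients in $[-2,2]$, and together they define $\mathcal L_0$. Choose boundedly many that define $\mathcal L_0$ within $\mathcal L$, and collect them in a vector $\lambda(y)$.

*Step 3: walls.* A *wall* is a walk through triangles, crossing an edge at each step, which is either closed or joins two hole edges. Each crossing has a value $\pm1$, and consecutive values satisfy the relation of the triangle between them. Adding these values edge by edge gives a vector in $\mathcal L$.

Shortest paths give the cheapest wall with prescribed ends, end values and $\lambda$. We keep the running value of $\lambda$ in the state, with coordinates in $[-2|E|,2|E|]$. In the same way we find the cheapest collection of closed walls with prescribed $\lambda$.

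A *certificate* consists of:

- spins for all hole variables, agreeing with the anchors;
- walls that pair up the hole edges with $y_e\ne0$, with the correct end values;
- some closed walls.

The total $\lambda$ must equal $\lambda(y(x^0))$. The value of a certificate is the sum of its hole potentials and wall costs.

Every configuration with the guessed anchor spins gives a certificate of equal value, since each triangle has zero or two edges with $y_e\neq0$. Its walls are disjoint curves. Conversely, let $y$ be the sum of the walls of any certificate. By Step 2, $y=y(z)$ for an odd vector $z$ with the right anchor values. Following the hole edges shows that $z$ agrees with the certificate on $S$. By (2), $\operatorname{sign}z$ has energy at most the value of the certificate.

*Step 4: dynamic programming.* Consider the certificate of an optimal configuration. Form a graph on the hole edges by joining consecutive edges and joining the two ends of each wall. It has bounded genus, with all vertices on boundedly many faces, so it has bounded treewidth (Eppstein, 2000). Its degree is at most three. Hence its vertex set can be split in two recursively so that boundedly many edges leave each set. Each such set is a union of boundedly many intervals.

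A table entry records such a union, the spins in the bags at the ends of its intervals, a bounded list of unpaired edges with their values, and the sum of $\lambda$. There are polynomially many entries. Starting from single edges, combine compatible entries with disjoint sets, pairing listed edges by cheapest walls. Finish by adding closed walls. This produces only valid certificates, including one as good as the optimal configuration. ∎

## 5. Implications of the Dichotomy

### 5.1. Rerooting and the Triplet Polytope

The criterion depends only on $M^+$, so it holds for all rerootings or for none. It holds when $M^+$ is $j$-almost balanced for fixed $j$, since $\pm D_k$ has many disjoint frustrated cycles. It holds when $M^+$ has no odd-$K_5$ minor, since $K_5$ is a minor of $D_4$. Unlike tightness of the triplet relaxation, it survives small changes to the model.

**Corollary 6.** *Fix $k$ and $r$. Theorem 1(1) applies to models obtained by adding $r$ arbitrary edges to an uprooted model with no $\pm D_k$ minor.*

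*Proof.* Suppose the new graph has a $\pm D_K$ minor. Deleting the added edges damages at most $2r$ columns and splits the root's tree into at most $r+1$ parts. For large $K$, some run of undamaged columns contains $3k$ columns attached to the same part. Using the first row for the added paths, Lemma 2(a) gives a $\pm D_k$ minor in the original graph. So the new graph excludes $\pm D_K$. ∎

### 5.2. Max-Cut

**Corollary 7.** *If $H$ is a minor of some $D_k$, then unweighted Max-Cut is polynomial on graphs with no odd $H$ minor. Otherwise it is NP-hard, even on graphs with no $H$ minor.*

*Proof.* The first claim is Theorem 1(1). For the second, take an instance from §3. Replace each edge of weight $J$ by $J$ paths of unit repulsive edges, of length two if the edge is attractive and three otherwise. The form described at the end of §3.2 is preserved. So the graph is a minor of some $D_K$, and has no $H$ minor. ∎

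This completes the classification sought by Kamiński (2012), and extends it to odd minors.

### 5.3. Arbitrary Singleton Potentials

**Corollary 8.** *Let $P$ be a fixed planar graph. If the graph of $M$ has no $\pm P$ minor, then MAP inference is polynomial for arbitrary singleton potentials and weights in binary.*

*Proof.* Run the algorithm on $M$ itself, including singleton potentials in the messages. Kind (C) arises only in the case treated in §8. There Lemma 11, used with no terminals, would give a $\pm P$ minor. Kinds (A) and (B) allow singleton potentials and binary weights. ∎

Weighted independent set is such a model with all edges repulsive, and it is NP-hard on planar graphs. So the conjecture of Fiorini et al. (2026) follows, assuming P ≠ NP.

## 6. Conclusion

Once a model is uprooted, topology and signs are governed by a single criterion. Three limitations remain. The degree of the running time is very large. For kind (C), the time depends on the size of the weights, and we do not know how to avoid this even on the torus. Finally, our results concern MAP inference with two labels, and do not address marginal inference or larger label sets.

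---

# APPENDIX: Proof of Theorem 4

In §7 we reduce to a graph drawn in a surface, and obtain kinds (A) and (B). In §8 we show that widely spread frustration forces kind (C).

The constant $c$ is chosen last, larger than every separator used below. Suppose that deleting some set of at most $c$ vertices leaves only light components. Then we clamp that set and add the messages. So we assume that every such deletion leaves a heavy component, which is unique.

## 7. Reduction to a surface

### 7.1. Tools

We use the following results. T1, T3 and T4 have polynomial-time algorithms.

**T1** (local structure theorem, GM XVI; for algorithms, Kawarabayashi et al., 2020, and Gorsky et al., 2025). For every $t$ there is $\kappa$ such that, if every deletion of at most $\kappa$ vertices leaves a heavy component, one of the following holds.

- There is a $K_t$ minor such that, whenever $|X|<t$, the heavy component of $G-X$ contains a branch set.
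- For some $A$ with $|A|\le\kappa$, the graph $G-A$ divides into edge-disjoint subgraphs placed in discs with disjoint interiors, in a surface of genus at most $\kappa$. The subgraphs share only *nodes*, which are vertices drawn on the boundaries of their discs. All but at most $\kappa$ of them, the *cells*, have at most three nodes. Each other subgraph, a *vortex*, has a path decomposition of adhesion at most $\kappa$ whose $j$-th bag contains its $j$-th node. Removing nodes and adhesion sets from a cell or vortex bag leaves only light components.

**T2** (Geelen et al., 2009). For every $\ell$ there is $t>8\ell$ such that a graph with a $K_t$ minor and no odd $K_\ell$ minor has a set $X$, $|X|<8\ell$, with the following property. The block of $G-X$ that meets all branch sets disjoint from $X$ is bipartite. Subdividing attractive edges gives the signed version, with balanced in place of bipartite.

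Call $B$ a *skeleton* of a graph $J$ if every component of $J-B$ has at most three neighbours. Its *torso* is $J[B]$ with each of these neighbourhoods made a clique.

**T3** (two paths theorem, GM IX). Let $\Omega\subseteq V(J)$ be cyclically ordered. Suppose there are no two disjoint paths with interlaced ends in $\Omega$ and no inner vertices in $\Omega$. Then $J$ has a skeleton containing $\Omega$ whose torso can be drawn in a disc with $\Omega$ on the boundary in order.

**T4** (GM IX, 8.1). Suppose that at most $\ell$ disjoint paths join any two complementary intervals of $\Omega$. Then $J$ has a path decomposition of adhesion at most $\ell$ whose $j$-th bag contains the $j$-th vertex of $\Omega$.

**T5** (GM XXI). Suppose $\ell$ disjoint paths cover the vertices of a graph, and no other disjoint paths join the same pairs of ends. Then the treewidth is bounded in terms of $\ell$.

For large $\ell$, the odd $K_\ell$ has a $\pm D_k$ minor. Take $t$ from T2 and apply T1. In the first outcome, clamp $X$. Each component outside $X$ and the balanced block is light, and has at most one neighbour in the block. Its message is a singleton potential. This gives kind (A).

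### 7.2. Scaffolds

Assume the second outcome, and let $G_A$ be the heavy component of $G-A$. Split each cell into its edges between nodes and its components outside the nodes, each with its attachments. Keep together the components adjacent to all three nodes.

Draw a graph $\Gamma$ on the nodes as follows. Add one vertex for each cell, joined to its nodes. For each vortex, add a path of *virtual* vertices, one for each bag, joined to the corresponding nodes. After restricting to $G_A$, each vertex $v$ of $\Gamma$ has a subgraph $\beta(v)$, its *bag*, and a vertex set $Q(v)$, its *guard*, such that:

- **S1.** The bags partition the edges of $G_A$. The bags containing any given vertex form a nonempty connected subgraph of $\Gamma$.
- **S2.** $Q(v)$ contains every vertex that $\beta(v)$ shares with another bag. The components of $\beta(v)-Q(v)$ are light.
- **S3.** A node is its own guard. The guard of a cell is its set of nodes, and some component of $\beta(v)-Q(v)$ is adjacent to all of them.

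For S3, we regard a cell consisting of one edge as subdivided. Identifying each cell with this component shows that any subgraph of $\Gamma$ without virtual vertices is a minor of a subdivision of $G$.

We call this structure a *scaffold*. Its *size* is the largest of $|A|$, the genus, the guard sizes, and the number of faces needed to cover the virtual vertices.

Assign each vertex of $W$ in $G_A$ to one bag containing it. For a bounded set $S\subseteq V(\Gamma)$, the heavy component of $G-A-Q(S)$ has all its bags in one component of $\Gamma-S$, by S1 and S2. Call this component *big*. It receives more than $2|W|/3$ of the at most $|W|$ assigned vertices. So three sides that avoid their big components cannot cover $\Gamma$, and the big components define a tangle.

Pass to the block of $\Gamma$ to which the tangle points, and merge everything hanging at a cut vertex into that vertex's bag. This preserves S1–S3. So we may assume that $\Gamma$ is 2-connected.

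Let $\theta$ be very large in terms of $k$ and the size. Consider simple closed curves that meet $\Gamma$ only in a set $S$ of fewer than $\theta$ vertices. The tangle is *respectful* if each such curve bounds a disc, its *inside*, that avoids the big component of $\Gamma-S$.

If some curve violates this, add $Q(S)$ to $A$, cut the surface along the curve, and keep the part with the big component. Restrict again to $G_A$ and to a block. The new scaffold has bounded size and smaller genus. Choose a new $\theta$ and repeat. After boundedly many rounds the tangle is respectful, and all faces are discs.

From now on, all bounds depend only on $k$ and the size, and $\theta$ is much larger than all of them.

### 7.3. Distances and zones

The *radial graph* joins each face of $\Gamma$ to its vertices. The inside of a closed radial walk of length less than $2\theta$ consists of the walk and the insides of its cycles. The *distance* between two distinct vertices or faces is half the least length of such a walk with both inside, or $\theta$ if there is none. This is a metric (GM XI, XII), and it can be computed by enumeration.

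A *$t$-zone* with centre $p$ is a disc around $p$, bounded by a cycle of $\Gamma$, all of whose points belong to vertices, edges or faces within distance $t$ of $p$. A vertex set $Z$ is *free* if it lies on the small side of no separation of order less than $|Z|$. We use three results, as stated by Dvořák (2012, Theorem 9 and Lemmas 10 and 11).

**T6** (GM XIV, 9.2). For $2\le t\le\theta-3$, every $p$ has a $(t+2)$-zone with everything at distance less than $t$ in its interior.

**T7** (GM XII, 7.10). *Clearing* a $t$-zone, that is, deleting its interior, leaves a respectful tangle of order $\theta-4t-2$ that is consistent with the old tangle. Distances do not increase, and fall by at most $4t+2$.

**T8** (GM XII, 3.2). Fix the surface, a number of faces and a number of terminals on those faces. Suppose the faces are sufficiently far apart, $\theta$ is sufficiently large, and the terminals on each face form a free set. Then any partition of the terminals realized by disjoint trees in the surface outside these faces is realized by disjoint trees in $\Gamma$.

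**Lemma 9.** *Let $S\subseteq V(\Gamma)$ be bounded. (a) The big component of $\Gamma-S$ does not lie in the interior of a zone of bounded radius. (b) Every other component $K$ has diameter at most $|S|$.*

*Proof.* (a) After clearing the zone, the side containing this component would consist only of $S$. It would then be small, contrary to T7.

(b) Each edge of $\Gamma$ lies in one quadrilateral of the radial graph. Let $R$ be the union of the quadrilaterals of the edges meeting $K$. Its boundary splits into radial cycles that meet $\Gamma$ only in $S$. The sum modulo 2 of their insides is $R$ or its complement. It avoids the big component, so it is $R$. Hence $K$ lies inside one of these cycles. ∎

Let $\Delta$ be a zone with no virtual vertex on its boundary. Its *content* $U(\Delta)$ is the union of the bags in $\Delta$, omitting boundary cells that have an edge of $\Gamma$ outside $\Delta$. It meets the rest of $G_A$ only in the boundary nodes.

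**Lemma 10.** *For every $p$ and bounded $r\ge2$, there is a $(10r+2)$-zone $\Delta$ with everything within distance $r$ of $p$ in its interior. If its boundary has no virtual vertex, then:*

*(a) $U(\Delta)$ has a path decomposition of bounded adhesion whose $j$-th bag contains the $j$-th boundary node;*

*(b) every connected subset of $U(\Delta)$ that avoids the boundary nodes and has boundedly many neighbours is light.*

*Proof.* Among closed radial walks of length at most $2r$ with $p$ inside, choose $Z$ with maximal inside. Let $z$ be a vertex of $\Gamma$ on $Z$. Work within the zone given by T6 for $t=10r$.

Starting from $z$, repeatedly add all touching faces and fill in enclosed regions. By 2-connectivity, each step gives a disc bounded by a cycle. Let $\Delta$ be the disc after $2r$ steps. Each boundary vertex is joined to $z$ within $\Delta$ by a radial path of length at most $4r$.

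Consider another closed walk of length at most $2r$ with $p$ inside. If it meets $Z$, it stays within $2r$ radial steps of $z$. Otherwise the two insides are nested, so it lies inside $Z$ by maximality. By Lemma 9(a), a short cycle in the interior of $\Delta$ has its inside there too. So everything within distance $r$ of $p$ is interior to $\Delta$.

(a) The radial paths from two boundary vertices to $z$ separate the two arcs between them. So T4 gives a path decomposition of $\Gamma\cap\Delta$ of bounded adhesion, with one bag for each boundary vertex. Merge consecutive pairs of bags to get one for each node. Replace each $v$ by $Q(v)$, and add the rest of $\beta(v)$ at the first occurrence of $v$. By S1, this gives the required decomposition.

(b) Suppose $Y$ is such a set and is heavy. Delete $A$, $N(Y)$ and one adhesion set. The heavy component then lies in $Y$, on one side of that adhesion set. Following these directions leads to a single bag. The corresponding bag of $\Gamma\cap\Delta$ is cut off in $\Gamma$ by its adhesion sets and its own boundary vertices. Since any two heavy sets intersect, it contains the big component for this separator. This contradicts Lemma 9(a). ∎

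We also use *clustering*. Suppose some marked vertices and faces lie within bounded distance $r$ of boundedly many centres, and let $g$ be any function. While two centres are within distance $g(r)$, discard one and replace $r$ by $r+g(r)$. At the end $r$ is still bounded, the marks are still covered, and the centres are more than $g(r)$ apart.

### 7.4. When frustration is concentrated

The *trunk* of a cell is the union of the paths in its bag between distinct nodes. Each remaining part of the bag hangs from a single trunk vertex. A *spot* is either of the following:

- a cell whose trunk is not balanced;
- a face, with no such cell and no virtual vertex, whose boundary lifts through the cells to a frustrated cycle.

Let $N$ and $R$ be large constants, to be fixed in §8. Greedily choose a maximal family of spots that are pairwise more than $R$ apart. Here we suppose that it has fewer than $N$ members.

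By clustering and Lemma 10, all spots and virtual vertices lie in the interiors of boundedly many disjoint zones. We ensure that there is at least one zone. Clamp $A$, and enforce the clamping of $W$ by large singleton potentials.

Each zone becomes a hole. In each bag from Lemma 10(a), keep the adhesion sets and the boundary node. Replace the rest by its message, which is known by Lemma 10(b). Parts hanging at nodes become singleton potentials, and the light components of $G-A$ become constants.

Each remaining cell has a balanced trunk. After switching, its message is therefore a submodular function of at most three nodes. Such a function is represented by singleton potentials and attractive edges on the nodes and one extra variable (Kolmogorov and Zabih, 2004). Draw this planar gadget in place of the cell. Complete the boundary of each hole with edges of weight zero, signed like the cells that they replace.

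All faces other than the holes are balanced. This gives kind (B).

## 8. When frustration is spread out

Now suppose that there are $N$ spots pairwise more than $R$ apart. No bound in this section depends on $N$ or $R$, so we take both to be much larger than these bounds. Any vertex or face is within distance $R/2$ of at most one chosen spot. Hence each use of the next lemma has enough spots far from everything else involved.

### 8.1. Routing through spots

**Lemma 11.** *For every planar graph $P$ and bounded $t$, there is a bounded $\rho$ with the following property. Assign some vertices of $P$, its terminals, to distinct vertices on the boundaries of $t$-zones, in one of two ways:*

*(a) each zone has one terminal;*

*(b) one zone has all the terminals, in their order on the outer face of $P$, and they start disjoint paths that avoid its interior and reach distance $\rho$ from its centre.*

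*Suppose the centres and $|E(P)|$ spots are pairwise more than $3\rho$ apart. Suppose every virtual vertex is interior to one of the zones, or more than $3\rho$ from all these centres and spots. Then $G-A$ has a $\pm P$ minor, rooted at the assigned vertices, that avoids the interiors of the zones.*

*Proof.* Take a small zone around each spot, with its frustrated cycle in the interior. Replacing the cells inside this zone by their trunks preserves 2-connectivity. So two disjoint paths lead from the frustrated cycle to the boundary. Make their ends two further terminals.

Clear all these zones. Then clear small zones, one at a time, around the faces that cover the remaining virtual vertices. The graph remains 2-connected, and distances fall by an amount independent of $\rho$.

Sets of at most two terminals are free, by 2-connectivity. In case (b), stop the given paths when they first reach distance $\rho$. If the terminals were not free, one of these paths would avoid the separator and lie on its small side. For large $\rho$, this contradicts Lemma 9(b) in the cleared graph.

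Draw $P$ so that each edge passes through its own spot, and apply T8. We obtain disjoint trees for the vertices of $P$. For each edge, the two trees are joined through a frustrated cycle, whose two arcs supply both signs. ∎

### 8.2. Confining the neighbours of $A$

For $y\in A$, mark each vertex of $\Gamma$ whose bag contains a neighbour of $y$. Suppose many marks are pairwise far apart. Then $k$ of them are also far from all virtual vertices. Take small zones around these, and join $y$ to the boundary of each through its interior.

Apply Lemma 11(a) to the $k\times k$ grid with a pendant terminal at each second-row vertex. Together with $y$, this gives a $\pm D_k$ minor, a contradiction.

So all marks, for all $y\in A$, and all virtual vertices lie within bounded distance of boundedly many centres. Apply clustering. Around each centre choose, in this order:

- a zone $\Delta_0$ from Lemma 10, with the marks and virtual vertices of its cluster in the interior;
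- cycles $C_1,\dots,C_s$ bounding successively much larger zones, all within a $t$-zone, where $s$ depends only on $k$ and is fixed below;
- a zone $\Delta$ from Lemma 10, with everything within distance $\rho+t$ in its interior, where $\rho$ is given by Lemma 11 for the grids of Lemma 2.

Clustering lets us assume that different zones $\Delta$ are far apart.

### 8.3. There are few crosses

Fix one zone $\Delta$. Let $U$ be its content together with $A$ and the edges between them. Attach a pendant vertex $a_j$ to the $j$-th boundary node. Lemma 10(a) gives a path decomposition $U_1,\dots,U_n$ of bounded adhesion. We put $A$ in every bag and $a_j$ in $U_j$ only. For an interval $I$, let $U_I$ be the subgraph induced by its bags.

Let $X\supseteq A$ contain no $a_j$. An *$X$-cross* in $U_I$ is a pair of disjoint paths in $U_I$. One, the *arch*, joins some $a_i$ to some $a_l$ and avoids $X$. The other, the *stem*, starts at some $a_j$ with $i<j<l$. The stem either ends at its first vertex in $X$, or avoids $X$ and ends at some $a_{j'}$ with $j'\notin[i,l]$. In the latter case the cross is *plain*.

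**Lemma 12.** *If $|X|$ is bounded, then any family of $X$-crosses that lie in disjoint intervals and are disjoint outside $X$ has bounded size.*

*Proof.* Otherwise there are many plain crosses, or many whose stems end at the same vertex $y$.

*Case 1: the stems end at $y\notin A\cup U(\Delta_0)$.* Outside $\Delta_0$, disjoint paths cannot cross. An arch that avoids $U(\Delta_0)$ must therefore enclose $\Delta_0$, enclose $y$, or pass through a cell with $y$ in its interior. At most three arches do so.

The other arches reach $\Delta_0$. Use the initial segments of three of them to divide the annulus into three sectors, each containing the starts of many stems. One sector avoids $y$. Its stems must pass through $U(\Delta_0)$, from one boundary interval to the complementary interval. By Lemma 10(a), only boundedly many can do so, a contradiction.

*Case 2: the crosses are plain, or $y\in A\cup U(\Delta_0)$.* Keep $2k$ plain crosses, or $k\ge2$ crosses at $y$. In the latter case, split $y$ into separate ends. Contract each cell on or outside $C_1$ to its vertex of $\Gamma$. The paths remain disjoint, since a cell has at most three nodes.

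We use a rerouting argument in the style of Golovach et al. (2023). Within the union of these paths and $C_1,\dots,C_s$, choose disjoint paths with the same pairs of ends that use the fewest edges outside the cycles.

First, there is $q=q(k)$ such that no $q$ disjoint subpaths all meet the same $q$ cycles. To see this, take the union of the chosen paths and the cycles. Contract their common edges, and contract each remaining vertex that is off the paths along its cycle. By minimality T5 applies, so this graph has treewidth bounded in terms of $k$. Pairing the $q$ subpaths with the $q$ cycles would give $q$ connected, pairwise intersecting sets, with each vertex in at most three. This forces treewidth at least $q/3-1$, which is impossible for large $q$. Put $s=4q+1$.

A *bump* on $C_i$ is a subpath with both ends on $C_i$ that otherwise lies outside it. With an arc of $C_i$, it bounds a disc in the annulus. Suppose it reaches a vertex $v$ of $C_j$, where $j\ge i+2$. Some subpath of $C_{j-1}$ crosses this disc and joins the two parts of the bump on either side of $v$. By minimality, we cannot reroute along it. So it meets a chosen path in the interior of the disc. Following that path in both directions gives a nested bump on $C_i$ that reaches $C_{j-1}$.

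Repeating this, a bump on $C_i$ that reaches $C_{i+2q}$ would give $q$ disjoint subpaths meeting $C_{i+1},\dots,C_{i+q}$. So there is no such bump.

Every chosen path enters the interior of $C_1$, since otherwise it would block another chosen path. Call the segment from an end $a_j$ to its first vertex on $C_1$ a *leg*. By the bound on bumps, the parts of the paths other than the legs lie strictly inside $C_{2q+1}$.

Join each two consecutive legs by a subpath of $C_{2q+1}$ in the sector between them. Connect these subpaths along the legs. This gives a cycle around $C_1$ that meets each leg in a single segment. By the bound on bumps, it lies inside $C_s$, so it bounds a $t$-zone.

Take the inner ends of these segments as terminals. The crosses join them through the interior of the zone, and the outer parts of the legs satisfy Lemma 11(b). Lemmas 11 and 2 now give a $\pm D_k$ minor, a contradiction. ∎

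**Lemma 13.** *The indices $1,\dots,n$ split into boundedly many intervals $I$, each with a bounded set $X_I\supseteq A$ such that $U_I$ has no $X_I$-cross.*

*Proof.* Let $d$ bound the adhesion. Consider an interval whose bags all contain a set $X$, starting with all indices and $X=A$. We use induction on $d-|X|$. A single index has no cross.

Divide the interval greedily into maximal *runs* whose bags have a common vertex outside $X$. By maximality, a vertex outside $X$ occurs in at most two runs, and they are consecutive. Next, group the runs greedily into minimal groups that contain an $X$-cross, leaving a final group with none.

Crosses in alternate groups are disjoint outside $X$. By Lemma 12, there are boundedly many groups. Each group without its last run has no $X$-cross. The last run is either a single index, or has a common vertex that we add to $X$ before applying induction. Two bags share at most $d$ vertices, so the recursion has bounded depth. ∎

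### 8.4. Flattening the zones

We need one operation on skeletons. Let $B$ be a skeleton of $J$, and let $Y$ be a bounded vertex set. Enlarge $Y$ by the neighbours of the components of $J-B$ that meet it, and identify the enlarged set to one vertex. The image of $B\cup Y$ is again a skeleton, since the affected components now attach only to the new vertex. Each identification costs at most one handle, so the genus of the torso grows by a bounded amount. Call this *merging* $Y$.

In each zone $\Delta$, move the edges that leave the content at the $j$-th boundary node to its pendant vertex $a_j$. Contracting the pendant edges recovers $G$. Divide the resulting graph into the following pieces, taken to be disjoint except at the vertices $a_j$.

- The part of $G_A$ outside the zones. Its nodes form a skeleton whose torso is drawn in the surface. It has no edges to $A$.
- The set $A$, identified to one vertex, with the light components of $G-A$. That vertex is a skeleton.
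- For each interval from Lemma 13, the graph $U_I$ with $X_I$ identified to one vertex. Apply T3, with $\Omega$ consisting of the $a_j$, $j\in I$, followed by that vertex. Draw the torso in its own disc within the zone.

The union of the pieces has a skeleton with a torso of bounded genus. Merge the identified vertices together with all copies of vertices from the adhesion sets between intervals. There are boundedly many of these. Then contract the pendant edges. Each has an end in the skeleton, so we still have a skeleton, and its torso is a minor of the previous one.

We have found a bounded set $X\subseteq V(G)$ such that $G$, with $X$ identified, has a skeleton whose torso has bounded genus. Each component outside the skeleton has at most $|X|+3$ neighbours in $G$. It lies in a light component of $G-A$, in a bag outside the zones, or in the content of a zone away from its boundary nodes. So it is light, by S2 and Lemma 10(b), and its message is known.

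Finally, add to $X$ the vertices of $W$ in the skeleton, and the neighbours of the components that meet $W$. The set $X$ and the genus remain bounded. For each assignment to $X$ consistent with the clamping, switch so that all its spins are $+1$ and identify them to a root.

Components that meet $W$ now contribute constants. Every other component contributes a flip-invariant function of at most three spins, possibly including the root. Such a function is a constant plus pairwise terms with half-integer weights on edges of the torso. After doubling the weights, this is a model of kind (C). Theorem 4 follows. ∎
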